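# A One-Tap Derivation of the Stochastic Models of the Fusion-Center Diffusion LMS and NLMS Algorithms for Cyclostationary White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the mean and mean-square model obtained by Eweda, Bershad and Bermudez for the diffusion least mean square (DLMS) algorithm with a fusion center. Each tap is viewed as a one-tap filter whose measurement noise includes the errors of the other taps. For fixed current weights, the update of that tap is a sum of uncorrelated terms, and the model follows by adding their variances. The proof covers arbitrary nodal weights, step-sizes and power variations, all input distributions of finite kurtosis, and a random walk system. The stability bounds, the optimum nodal weights and the approximate model of the normalized (DNLMS) algorithm follow as special cases. For symmetric inputs, the same result also yields a DNLMS recursion in which the normalization is treated exactly.

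**KEYWORDS:** Adaptive Filters, Diffusion Algorithms, Cyclostationary Inputs, Mean Square Deviation

## 1 INTRODUCTION

Diffusion adaptation [2] and adaptive filtering with cyclostationary inputs [3] are brought together in the work of Eweda, Bershad and Bermudez [1] on networks with a fusion center (FC). Their main result [1, eqs. (15), (25)-(29)] describes the mean weight error and the mean square deviation (MSD) of the FC-DLMS algorithm by scalar recursions, one for each tap. The input distributions enter only through their powers and kurtoses. The aim here is to simplify the proof of this result.

Existing derivations of such recursions multiply out the squared update and evaluate the resulting fourth-order moments. Ref. [1], following [3], multiplies the error recursion by its transpose and averages the products from equal nodes and from distinct nodes separately. Mini-batch stochastic gradient descent for least squares is the special case of identical, equally weighted nodes and a fixed system. Refs. [4] and [5] treat that case for Gaussian data through a matrix fourth-moment formula, and [4] interprets the result as a squared mean update plus a fluctuation term. Refs. [6] and [7] avoid matrices by squaring the update of a single tap. The derivation of Valeyre [6] is the simplest earlier one known to me and the closest to this paper. It covers stationary Gaussian data, with a remark on a common non-Gaussian kurtosis and an extension to mini-batches. It still evaluates mixed fourth moments and separates equal examples from distinct ones.

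The present paper regroups the update so that its square need not be multiplied out. The errors of all taps but one are absorbed into the measurement noise. After this step, only one covariance has to be checked. The ingredients are standard: lumping interference with noise is a familiar device in communications, conditioning on the weights is routine in stochastic gradient analysis, and the tap-by-tap viewpoint appears in [6, 7]. The contribution is their use to shorten the proof. The model and its design consequences are due to [1].

Section 2 lists the assumptions, and Section 3 contains the proof. Sections 4 and 5 recover the design formulas and the DNLMS model. Section 6 compares the proof with the earlier ones, and Section 7 concludes.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The FC-DLMS Algorithm

An unknown system $H(n)$ with $N$ taps is observed by $M$ nodes according to

$$d_j(n)=X_j^T(n)H(n)+n_j(n),\qquad H(n+1)=H(n)+Q(n), \tag{1}$$

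where $X_j(n)=[x_j(n),\ldots,x_j(n-N+1)]^T$. Every node applies one LMS step to the FC estimate $W(n)$. The FC averages the results with weights $c_j>0$ that sum to one:

$$W(n+1)=\sum_{j=1}^M c_j\Big\{W(n)+\mu_j(n)\big[d_j(n)-X_j^T(n)W(n)\big]X_j(n)\Big\}. \tag{2}$$

The combine-then-adapt and adapt-then-combine strategies differ only in where this cycle is said to begin. Hence (2) describes the FC estimate for both. The step-sizes $\mu_j(n)$ are deterministic. They are allowed to vary with time for use in Section 5.

Put $P(n)=W(n)-H(n)$ and $a_j=c_j\mu_j(n)$. Then (1) and (2) give

$$P(n+1)=P(n)+\sum_{j=1}^M a_j\big[n_j(n)-X_j^T(n)P(n)\big]X_j(n)-Q(n). \tag{3}$$

The quantities sought are $E\{P_i(n)\}$, $K_{ii}(n)=E\{P_i^2(n)\}$ and $MSD(n)=\sum_{i=1}^N K_{ii}(n)$.

### 2.2 Signal Models and Statistical Assumptions

The assumptions are those of [1].

1) The nodal inputs are mutually independent sequences

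$$x_j(n)=\sigma_{xj}(n)s_j(n), \tag{4}$$

where $\sigma_{xj}(n)$ is deterministic and $s_j(n)$ is i.i.d. with zero mean, unit variance and finite kurtosis $\psi_j=E\{s_j^4(n)\}$. The input is cyclostationary when $\sigma_{xj}(n)$ is periodic, but periodicity will not be needed.

2) The sequences $n_1,\ldots,n_M$ and $Q$ are zero-mean and white, with $E\{n_j^2(n)\}=\sigma_{nj}^2$ and $E\{Q(n)Q^T(n)\}=\sigma_q^2I$. They are independent of one another and of the inputs and initial error $P(0)$, which has finite second moments. "White" is read as independent in time. Appendix B shows that uncorrelated in time is enough.

3) Independence Theory (IT): $P(n)$ is independent of $(X_1(n),\ldots,X_M(n))$.

As in [1], IT is a modeling hypothesis for a tapped delay line. It holds literally when the input vectors are drawn afresh at each instant.

The vector $P(n)$ involves only noise samples and increments from before time $n$. The assumptions therefore imply that *$P(n)$, the $MN$ entries of the vectors $X_j(n)$, the $M$ samples $n_j(n)$ and the vector $Q(n)$ are mutually independent.*

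## 3 STOCHASTIC ANALYSIS OF THE FUSION CENTER

### 3.1 Reduction to One Tap

Fix a time $n$ and a tap $i$, and condition on $P(n)=p$. By independence, the joint distribution of the other variables in (3) is unchanged. Write $x_j=x_j(n-i+1)$ and $\sigma_{jr}=\sigma_{xj}(n-r+1)$. The effective noise seen by tap $i$ at node $j$, and its variance, are

$$u_j=n_j(n)-\sum_{r\ne i}p_r\,x_j(n-r+1),\qquad E\{u_j^2\}=\sigma_{nj}^2+\sum_{r\ne i}\sigma_{jr}^2p_r^2. \tag{5}$$

Row $i$ of (3) is now the error equation of a one-tap filter:

$$P_i(n+1)=p_i-p_i\sum_{j=1}^M a_jx_j^2+\sum_{j=1}^M a_jx_ju_j-Q_i(n). \tag{6}$$

The $2M+1$ variables $x_j$, $u_j$, $Q_i(n)$ have zero mean. They are independent, because they are built from disjoint sets of samples. Consequently, *the terms of (6) are uncorrelated*. Indeed, any two are independent, except for $x_j^2$ and $x_ju_j$ at the same node, whose covariance is $E\{x_j^3\}E\{u_j\}=0$.

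### 3.2 Mean and MSD Behaviors

Adding the means of the terms of (6) gives

$$E\{P_i(n+1)\mid p\}=g_ip_i,\qquad g_i\equiv1-\sum_{j=1}^M a_j\sigma_{ji}^2. \tag{7}$$

Adding their variances, with $\operatorname{Var}\{x_j^2\}=(\psi_j-1)\sigma_{ji}^4$, gives

$$\operatorname{Var}\{P_i(n+1)\mid p\}=p_i^2\sum_{j=1}^M a_j^2(\psi_j-1)\sigma_{ji}^4+\sum_{j=1}^M a_j^2\sigma_{ji}^2E\{u_j^2\}+\sigma_q^2. \tag{8}$$

A mean square is the squared mean plus the variance. Averaging over $p$ therefore yields

$$E\{P_i(n+1)\}=g_i\,E\{P_i(n)\}, \tag{9}$$

$$\boxed{\begin{aligned}K_{ii}(n+1)={}&\Big[g_i^2+\sum_{j=1}^M a_j^2(\psi_j-1)\sigma_{ji}^4\Big]K_{ii}(n)\\&+\sum_{j=1}^M a_j^2\sigma_{ji}^2\Big[\sigma_{nj}^2+\sum_{r\ne i}\sigma_{jr}^2K_{rr}(n)\Big]+\sigma_q^2.\end{aligned}} \tag{10}$$

These moments are finite by induction on $n$. This completes the proof.

Eqs. (9) and (10) are the main result of [1], for both strategies and with no restriction on the step-sizes or on the speed of the power variations. Eq. (9) is row $i$ of [1, eq. (15)]. Eq. (10) is [1, eqs. (25)-(28)]: the coefficient of $K_{rr}(n)$ for $r\neq i$ is the $\beta_{ir}(n)$ of that paper, the constant term is $\gamma_i(n)$, and the first bracket is a compact form of

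$$1-\alpha_i(n)=1-2\sum_j a_j\sigma_{ji}^2+\sum_j a_j^2\psi_j\sigma_{ji}^4+\sum_j\sum_{k\ne j}a_ja_k\sigma_{ji}^2\sigma_{ki}^2.$$

## 4 DEPENDENCE ON THE KURTOSES AND NODAL WEIGHTS

### 4.1 Slowly Varying Input Powers

Set $\sigma_{jr}^2=\sigma_{xj}^2(n)$ for all $r$. This is exact for stationary inputs, and it is the approximation adopted in [1] for slow variations. With $\lambda_j=\mu_j(n)\sigma_{xj}^2(n)$, every $g_i$ equals $1-\sum_jc_j\lambda_j$. Summing (10) over $i$ gives

$$MSD(n+1)=A\,MSD(n)+N\sum_{j=1}^M a_j^2\sigma_{xj}^2(n)\sigma_{nj}^2+N\sigma_q^2, \tag{11}$$

$$A=\Big(1-\sum_{j=1}^M c_j\lambda_j\Big)^2+\sum_{j=1}^M c_j^2\lambda_j^2(N+\psi_j-2). \tag{12}$$

This is [1, eq. (42)]. Its fixed point for frozen coefficients is the steady-state expression [1, eq. (43)]. In the factor $N+\psi_j-2$, the tap itself contributes $\psi_j-1$ and the other taps contribute $N-1$.

### 4.2 Stationary Inputs

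Let the powers be constant, let $\lambda_j=\lambda$ for all $j$ and $n$, and put $S=\sum_jc_j^2(N+\psi_j-2)\geq 0$. The mean recursion has the factor $1-\lambda$, so it is stable if and only if $0<\lambda<2$. The factor $A=(1-\lambda)^2+\lambda^2S$ is nonnegative. Hence the MSD recursion is stable if and only if $A<1$, that is,

$$0<\lambda<\frac{2}{1+S}. \tag{13}$$

In this range, with $\rho_j=\sigma_{xj}^2/\sigma_{nj}^2$,

$$MSD(\infty)=\frac{N\lambda\sum_jc_j^2/\rho_j+N\sigma_q^2/\lambda}{2-\lambda(1+S)}. \tag{14}$$

The fastest convergence and the widest stability range both occur when $S$ is least. For $N\ge2$, Appendix A gives $c_j\propto1/(N+\psi_j-2)$. For a common kurtosis $\psi$, these weights are uniform and the bound in (13) is $2M/(M+N+\psi-2)$.

For small $\lambda$, the denominator of (14) is replaced by 2, as in [1]. Appendix A then shows that the steady-state MSD is least for $c_j\propto\rho_j$, where $\sum_jc_j^2/\rho_j=1/\sum_j\rho_j$. This recovers [1, eqs. (47)-(53)].

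## 5 ANALYSIS OF THE FC-DNLMS ALGORITHM

### 5.1 Normalization Replaced by Its Mean

The FC-DNLMS algorithm is (2) with the random step-size $\xi_j/\|X_j(n)\|^2$. For $N\gg\psi_j$, Ref. [1] approximates the denominator by its mean, assumed positive. The resulting step-size

$$\mu_j(n)=\frac{\xi_j}{\sum_{r=1}^N\sigma_{xj}^2(n-r+1)} \tag{15}$$

is deterministic. Thus (9) and (10) apply as they stand and give [1, eqs. (64)-(68)]. In the setting of Section 4, eq. (15) reads $\lambda_j=\xi_j/N$, and the formulas of that section become [1, eqs. (69)-(82)]. Here, as in [1], these results concern the recursion with the step-size (15).

### 5.2 Exact Normalization for Symmetric Inputs

This subsection is not needed for the results of [1]. It shows what the approximation (15) changes.

Suppose that each $s_j(n)$ is symmetric about zero and that $E\{\|X_j(n)\|^{-2}\}<\infty$. Condition on the magnitudes of the $MN$ input samples at time $n$. The true NLMS step-sizes become constants. The samples become independent random signs with known amplitudes, which is the model (4) with $\psi_j=1$.

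Section 3 involves only the instant $n$, so (10) holds conditionally. Put $w_{jr}=x_j^2(n-r+1)/\|X_j(n)\|^2$. Averaging over the magnitudes, which are independent of $P(n)$, gives

$$\begin{aligned}K_{ii}(n+1)={}&E\Big\{\Big(1-\sum_jc_j\xi_jw_{ji}\Big)^2\Big\}K_{ii}(n)\\&+\sum_jc_j^2\xi_j^2\Big[\sigma_{nj}^2E\Big\{\frac{w_{ji}}{\|X_j(n)\|^2}\Big\}+\sum_{r\ne i}E\{w_{ji}w_{jr}\}K_{rr}(n)\Big]+\sigma_q^2.\end{aligned} \tag{16}$$

Now let the inputs be stationary. Since $\sum_rw_{jr}=1$ and the samples at a node are i.i.d., $E\{w_{jr}\}=1/N$. When (16) is summed over $i$, each $K_{rr}(n)$ receives the coefficient

$$\begin{aligned}&\Big(1-\sum_j\frac{c_j\xi_j}{N}\Big)^2+\sum_jc_j^2\xi_j^2\big[\operatorname{Var}\{w_{jr}\}+E\{w_{jr}(1-w_{jr})\}\big]\\&\qquad=\Big(1-\sum_j\frac{c_j\xi_j}{N}\Big)^2+\frac{N-1}{N^2}\sum_jc_j^2\xi_j^2.\end{aligned} \tag{17}$$

This is (12) with $\lambda_j=\xi_j/N$ and with every $\psi_j$ replaced by 1. For symmetric stationary inputs under IT, the kurtosis in the DNLMS convergence factor of [1] therefore comes from the approximation (15). The discrepancy is small in the regime $N\gg\psi_j$ assumed there. For $M=1$, eq. (17) gives the classical stability range $0<\xi<2$. Earlier analyses of a single NLMS filter that retain the normalization include [8, 9].

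## 6 COMPARISON TO EARLIER DERIVATIONS

The table lists the work required by the original proof, by the closest related derivation, and by Section 3.

| Step | Ref. [1] | Ref. [6] (special case) | Section 3 |
|---|---|---|---|
| Multiplying out the squared update | Matrix product, (16) | Scalar square, (8) | Not needed |
| Mixed fourth moments across taps | (20)-(23) | (10), (11) | Replaced by the variance in (5) and one zero covariance |
| Products from distinct nodes | (17), (24) | Counted in its Section 8 | Contained in $g_i^2$ |
| Mean recursion | Separate step | Separate remark | Part of the same calculation |

The reduction also explains the form of the model. The other taps reach tap $i$ only through the variance of $u_j$, so no correlations between taps are needed. The kurtosis enters only as the variance of $x_j^2$. The skewness drops out because it multiplies $E\{u_j\}=0$.

The last point can be checked by hand. Take $M=1$, $N=2$, $\mu_1=1$ and $p=[1,1]^T$, with no noise and a fixed system. Let the input equal $2$ with probability $1/5$ and $-1/2$ otherwise. It is skewed, with zero mean, unit power and $\psi=13/4$. Then $P_1(n+1)$ takes the values $-7,\,-2,\,7/4,\,1/2$ with probabilities $1/25,\,4/25,\,4/25,\,16/25$. Its mean is $0$ and its mean square is $13/4$, as (9) and (10) require.

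No new simulations are reported. Monte Carlo tests of the model are given in [1, Section 6].

## 7 CONCLUSIONS

The FC-DLMS model of [1] has been proved in full by writing each tap as a one-tap filter and adding the variances of uncorrelated terms. The derivation shows that: 1) no matrix moment formula or separate treatment of pairs of nodes is required; 2) the power variations need not be periodic; 3) one calculation covers both diffusion strategies and the approximate DNLMS model; and 4) for symmetric inputs, conditioning on the sample magnitudes extends that calculation to the exact NLMS normalization.

## APPENDIX

### A. Optimum Weights

Let $\eta_j>0$ and $\eta=\sum_j\eta_j$. Since $\sum_jc_j=1$, the Cauchy-Schwarz inequality gives

$$1=\Big(\sum_jc_j\Big)^2\le\eta\sum_j\frac{c_j^2}{\eta_j}. \tag{18}$$

Equality holds exactly for $c_j=\eta_j/\eta$. Thus the minimum of $\sum_jc_j^2/\eta_j$ is $1/\eta$. Ref. [1] obtains this by differentiation.

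### B. Noise That Is Only Uncorrelated in Time

Keep Assumptions 1-3, but let "white" mean only uncorrelated in time. Write $P_i(n+1)=Y+Z$, where $Z=\sum_ja_jx_jn_j(n)-Q_i(n)$ and $Y$ is a function of $P(n)$ and the current input vectors.

Given the distribution of $P(n)$, the distribution of $Y$ is fixed by Assumptions 1 and 3, and that of $Z$ by Assumptions 1 and 2. Neither uses independence of the noise in time. That property can therefore affect (9) and (10) only through $E\{YZ\}$, which is zero in Section 3.

Condition on $P(0)$ and on all the inputs. By (3), $Y$ is then affine in the noise samples and increments from before time $n$, while $Z$ is linear in those at time $n$. The latter have zero mean and are uncorrelated with the former. Hence $E\{YZ\}=0$ again, and (9) and (10) remain valid.
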